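# Upper bound on the storage capacity of associative memory models with arbitrary transfer functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotonic transfer functions raise the storage capacity of a Hebbian network from $0.138$ to about $0.4$ patterns per neuron. We ask whether better transfer functions could raise it without limit. The standard fixed-point theory cannot decide this, because it is unreliable once the effective transfer function has several branches. We prove that the capacity is at most $3/4$. At any load $\alpha\ge3/4$, and for any transfer function and time step, every stable state misreads a fraction of the neurons that exceeds an absolute constant. At high load this fraction exceeds $0.11$, and the network has at most about $2^{N/2}$ distinct stable states. The proof counts states on all branches at once. Its key step is that stability and the absence of self-coupling bound the Jacobian determinant, even when the slopes of the neurons have both signs.

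## I. Introduction

The Hopfield model [1] stores about $0.138N$ random patterns in the Hebbian couplings of $N$ neurons [2]. Morita [3] found that the same couplings hold many more if the output of a neuron decreases at large input. The capacity then depends on the shape of the transfer function. Reported values include $0.32N$ from simulations [3], $0.398N$ for a piecewise-linear function [4], and $0.41N$ for a function derived from a cost principle [5].

Kabashima and Mimura [6] analyzed Morita's dynamics by dynamical mean-field theory and obtained $0.36N$. They also observed that the effective transfer function of the retrieval state has several branches, among which each neuron chooses according to its history. The self-consistent signal-to-noise analysis (SCSNA) [7] is unreliable in this regime.

This observation raises a question. A neuron with several branches is a memory element, and a transfer function can be given as many branches as one likes. Can this freedom make the capacity arbitrarily large? Optimizing the SCSNA equations would miss exactly these states. Gardner's bound [8] does not apply either, since the analog outputs need not resemble the pattern that is read out.

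In this work we prove that the capacity is at most $3N/4$ for every transfer function, so that no choice can double the value of Ref. [4]. The result holds for binary patterns and uses no replica or cavity assumption. We know of no earlier bound that is uniform in the transfer function. We do not claim that $3/4$ is sharp.

Section II defines the model and the notion of stability. Section III sets up the counting argument. Section IV derives the bounds and relates them to earlier studies, and Section V discusses what remains open. The lemmas are proved in the appendices.

## II. Associative memory model and its stable states

Let $\xi^1,\dots,\xi^p$ be independent and uniform in $\{\pm1\}^N$. The load $\alpha=p/N$ tends to a positive limit, also written $\alpha$. Let $\Xi$ be the $N\times p$ matrix with columns $\xi^\mu/\sqrt N$. The Hebbian matrix with zero diagonal is

$$J=\Xi\Xi^\top-\alpha I. \tag{1}$$

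As in Ref. [6], the dynamics and its readout are

$$a^{t+1}=a^t+\gamma\,[-a^t+Jf(a^t)],\qquad s^t=\operatorname{sign}(a^t), \tag{2}$$

where $\gamma>0$. The limit $\gamma\to0$ gives Morita's continuous-time model.

A *transfer function* is any bounded function $f$, independent of $N$, whose derivative is bounded and Lipschitz. It need not be odd or monotonic. Morita's function is an example. Jumps and corners are added at the end of Appendix D.

For vectors of any length we write $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$ and $|v|^2=\langle v,v\rangle$. For matrices, $\|\cdot\|$ is the operator norm.

At a state $a$, put $D=\operatorname{diag}(f'(a_i))$. The linearization of Eq. (2) is $L=(1-\gamma)I+\gamma JD$. Suppose that it amplifies no perturbation by more than a factor $C$, so that $\|L^t\|\le C$ for all $t$. The series $(z-JD)^{-1}=\gamma\sum_{t\ge0}[1+\gamma(z-1)]^{-t-1}L^t$ then gives

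$$\|(z-JD)^{-1}\|\le \frac{C}{z-1}\qquad\text{for all real }z>1. \tag{3}$$

The Laplace transform gives the same inequality in continuous time.

**Definition.** A vector $a$ is a *$(C,r)$-stable state* if $|a-Jf(a)|\le r$, $|a|\ge1/C$, and Eq. (3) holds.

The constants $C$ and $r$ do not depend on $N$. Exact fixed points correspond to $r=0$, and the lower bound on $|a|$ excludes the silent state. Marginal modes are allowed, and no basin of attraction is required.

Neuron $i$ is *misread* if $\xi_i^1a_i<0$. The storage capacity is the supremum of the loads at which stable states exist with an arbitrarily small fraction of misread neurons. Section IV bounds that fraction from below uniformly in $f$.

## III. Counting stable states

We condition on $\xi^1$ and change signs site by site so that $\xi^1=\mathbf 1=(1,\dots,1)^\top$. This replaces $f(a_i)$ by $\xi_i^1f(\xi_i^1a_i)$, a site dependence that plays no role below. Let $\mathcal K_\theta$ be the set of vectors with at most $\theta N$ negative entries.

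We use five small parameters $\tau,\kappa,\epsilon,\delta,\eta$. The symbol $o(1)$ denotes a quantity that vanishes when $N\to\infty$, then $\eta\to0$, then $\delta\to0$, then $\epsilon\to0$, and finally $\kappa,\tau\to0$. Constants $c$ depend only on $f$, $C$ and $\alpha$. "With high probability" refers to $N\to\infty$.

We work on an event $\mathcal E$ of high probability. On it, $\|\Xi\|\le1+\sqrt\alpha+o(1)$ [9], all overlaps between distinct patterns are at most $N^{-1/3}$ in modulus, and Lemmas 1 and 3 below hold. In particular $\|J\|\le B:=(2+\sqrt\alpha)^2$.

In a count of fixed points, each one is weighted by the determinant of $I-JD$. This is where a steep, oscillating $f$ could create many states. Stability prevents it.

**Lemma 1.** *With high probability, every diagonal $D$ with $\|D\|\le\sup|f'|$ that satisfies Eq. (3) also satisfies*

$$N^{-1}\log\det[(1+\kappa)I-JD]\le2\kappa. \tag{4}$$

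If all slopes have the same sign, the spectrum of $JD$ is real. Equation (4) then follows from $\operatorname{tr}JD=0$ and the arithmetic–geometric mean inequality. For non-monotonic neurons the spectrum is complex and that argument fails. Appendix A gives the general proof.

Binary couplings have no density, so we count with a smoothing kernel. Let

$$\varphi(t)\propto\operatorname{sinc}^6\frac{t-1}{6}+\operatorname{sinc}^6\frac{t+1}{6},\qquad \operatorname{sinc}t=\frac{\sin t}{t},$$

normalized to be a probability density. It is even and has a finite fourth moment. Its logarithm is Lipschitz, and its Fourier transform vanishes outside $[-1,1]$. Put $\varphi_\epsilon(v)=\prod_i\epsilon^{-1}\varphi(v_i/\epsilon)$.

Call $(a,u)\in\mathbb R^N\times\mathbb R^p$ *admissible* if, with $x=f(a)$,

$$|x|\ge\frac1{2CB},\quad |u-\Xi^\top x|\le\tau,\quad |a+\alpha x-\Xi u|\le\tau,\quad a+\tau\mathbf 1\in\mathcal K_{\theta+\tau}. \tag{5}$$

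The quantity that we estimate is

$$Z=\int_{\rm admissible}\varphi_\delta(u-\Xi^\top x)\,\varphi_\epsilon(a+\alpha x-\Xi u)\,da\,du. \tag{6}$$

**Lemma 2.** *On $\mathcal E$, if $a^*\in\mathcal K_\theta$ is a $(C,\delta)$-stable state, the region $|a-a^*|\le\tau$ contributes at least $e^{-No(1)}$ to $Z$.*

To bound $Z$ from above, we split the input into signal and cross-talk. For an admissible pair let

$$\mathcal S=\{1\}\cup\{\mu:|u_\mu|>\eta\sqrt N\}$$

be the set of condensed patterns. On $\mathcal E$ it has at most $c/\eta^2$ elements. Let $\Pi$ be the orthogonal projection onto the span of these patterns. Let $X$ and $\tilde u$ be $\Xi$ and $u$ with them removed. The cross-talk is $k=a+\alpha x-\Pi x$, and Eq. (5) gives

$$|k-X\tilde u|\le c\tau,\qquad \big|\langle k,x\rangle-|\tilde u|^2\big|\le c\tau. \tag{7}$$

With $k_\perp$ the part of $k$ orthogonal to $x$, define

$$b=\frac{|\tilde u|^2}{|x|^2},\qquad R=\frac{|k_\perp|}{|x|},\qquad m=\frac{|\Pi a|}{|x|},\qquad \sigma=\frac{|(I-\Pi)a|}{|x|}.$$

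After rescaling to $|x|=1$, and up to errors of order $\tau$, we have $a=\Pi x+y$ and

$$y=(b-\alpha)x+R\,n,\qquad m=|\Pi(x+y)|,\qquad\sigma=|(I-\Pi)y|, \tag{8}$$

where $n$ is a unit vector orthogonal to $x$.

**Lemma 3.** *With high probability, every admissible pair satisfies*

$$(\sqrt\alpha-1)_+^2-o(1)\le b\le(\sqrt\alpha+1)^2+o(1).$$

*If $\alpha\ge3/4$ and $\theta$ is below an absolute constant, it also satisfies $b\ge1/400$.*

Call $(b,R,m,\sigma)$ *feasible* if $b$ obeys the limiting bounds of Lemma 3, $0\le R\le B$, and Eq. (8) holds for some orthonormal $x,n$ and some orthogonal projection $\Pi$.

Let $H(\theta)$ be the binary entropy for $\theta\le1/2$, and $\log2$ otherwise. Define

$$V_\theta=\min\Big\{\sigma^2,\ \ e^{2H(\theta)}\frac{m^2+\sigma^2}{4},\ \ e^{2H(\theta)}\frac{e}{2\pi}\Big(m+2\sqrt{\theta(m^2+\sigma^2)}\Big)^2\Big\},$$

$$\Theta_\theta=\log\frac{V_\theta}{b}+1-\frac{R^2}{b}-I(b),\qquad I(b)=b-\alpha-\alpha\log\frac b\alpha. \tag{9}$$

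**Lemma 4.** *Whenever Lemma 3 keeps $b$ away from zero,*

$$N^{-1}\log\mathbb E[Z\,1_{\mathcal E}]\le\tfrac12\max_{\rm feasible}\Theta_\theta+o(1).$$

The transfer function has dropped out of this bound. The upper bound uses only that $x$ is determined by $a$, so each input vector is counted once, whichever branches its entries lie on.

**Lemma 5.** *If $\alpha\ge3/4$, then $\Theta_0\le-0.01$ at every feasible point.*

Lemmas 2–5 are proved in Appendices B–E.

## IV. Results

### A. Storage capacity

**Theorem 1.** *There is an absolute constant $\theta_*>0$ with the following property. For every $\alpha\ge3/4$, every transfer function and every $C$, there is $r>0$ such that, with high probability, every $(C,r)$-stable state has more than $\theta_*N$ misread neurons.*

*Proof.* Loads above an absolute constant $\alpha_1$ are covered by Theorem 2 below. For $3/4\le\alpha\le\alpha_1$, the feasible points lie in a compact set on which $b\ge1/400$. Hence $e^{\Theta_\theta}\to e^{\Theta_0}$ uniformly as $\theta\to0$. By Lemma 5, there is an absolute $\theta=\theta_*$ for which $\Theta_\theta\le-0.008$ and the second part of Lemma 3 applies.

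Choose the small parameters so that the errors in Lemmas 2 and 4 are below $0.001$, and set $r=\delta$. On $\mathcal E$, a $(C,r)$-stable state in $\mathcal K_\theta$ forces $Z\ge e^{-0.001N}$. Lemma 4 gives $\mathbb E[Z1_{\mathcal E}]\le e^{-0.003N}$. By Markov's inequality, such a state exists with probability at most $\mathbb P(\mathcal E^c)+e^{-0.002N}$. ∎

### B. High load

**Theorem 2.** *There are absolute constants $\alpha_1$ and $c_1$ with the following property. For every $\alpha\ge\alpha_1$, every transfer function, every $C$ and every $\rho>0$, there is $r>0$ such that, with high probability:*

*(i) every $(C,r)$-stable state has more than $0.11N$ misread neurons, and thus readout overlap below $0.78$;*

*(ii) every family of $(C,r)$-stable states with mutual distances at least $\rho$ has at most $2^{N/2}e^{c_1N/\sqrt\alpha}$ members.*

*Proof.* We use the function

$$\psi(w)=\max_{q\ge0}\,[\log(w+q)+1-q]=\begin{cases}w,&w\le1,\\ 1+\log w,&w\ge1.\end{cases} \tag{10}$$

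Equation (8) gives

$$m^2+\sigma^2\le(1+|y|)^2\le(1+\alpha^{-1/2})\big[(b-\alpha)^2+R^2+\sqrt\alpha\,\big].$$

Put $w=(b-\alpha)^2/b$. In the range of Lemma 3, $I(b)=w/2+O(\alpha^{-1/2})$. The second term of $V_\theta$ and the inequality $\psi(w)-w/2\le\log2$ therefore yield

$$\Theta_\theta\le2H(\theta)-\log2+O(\alpha^{-1/2}). \tag{11}$$

Since $H(0.11)<0.34652<\frac12\log2$, this is negative at $\theta=0.11$ for large $\alpha$. Lemmas 2 and 4 and Markov's inequality then give (i), as in the proof of Theorem 1.

For (ii), take $\theta=1$ and $\tau<\rho/2$. The regions in Lemma 2 are disjoint, so the family has at most $Ze^{No(1)}$ members. Now apply Eq. (11) with $H=\log2$, Lemma 4 and Markov's inequality. ∎

At high load, the stable states thus carry at most about half a bit per neuron, however many output levels the neurons have. Matching a prescribed pattern would require a full bit.

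### C. Connection to earlier studies

First-moment counts of metastable states go back to work on spin glasses [10] and to Gardner's count for the Hopfield model [11]. Loukianova [12] obtained rigorous lower bounds on the retrieval error for sign neurons. Waugh, Marcus and Westervelt [13] counted fixed points for sigmoidal neurons. Each of these works fixes the type of neuron. Lemma 1 is what allows us to treat all transfer functions together.

Optimization over transfer functions was studied by Brunel and Zecchina [5] through a cost function, and by Meilijson and Ruppin [14] for two iterations of the dynamics. Neither work bounds the load of all stable states.

Lemma 1 has a simple reading in the language of Ref. [6]. There, the susceptibility $U$ and the integrated feedback $\Lambda$ satisfy $\Lambda=\alpha U/(1-U)$. Appendix A proves a version of this relation for every real growth rate. It then uses the fact that $U\Lambda\ge0$, whatever the sign of $U$. No assumption is needed about the branch that a neuron occupies.

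The zero diagonal is essential. A large self-coupling makes arbitrary configurations stable and removes any bound of this kind, without providing useful basins [15]. The Hebbian form matters as well. The pseudo-inverse rule stores patterns exactly for all $\alpha<1$ [16], and estimates near $1$ have been obtained for related couplings [17]. For $3/4\le\alpha<1$, changing the synapses therefore achieves what no change of the transfer function can.

## V. Summary and Discussion

We have shown that Morita's network has no accurate stable retrieval state at loads $\alpha\ge3/4$, for any transfer function and any time step. The bound includes marginal states, states on several branches, and states with macroscopic overlaps with several patterns.

Two limitations should be stressed. First, a gap remains between the reported capacities, near $0.4$, and our bound. A first-moment estimate is unlikely to be sharp, and the exact supremum over transfer functions is open.

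Second, our theorems concern fixed points and approximate fixed points whose stability constant does not grow with $N$. They do not exclude a periodic or chaotic attractor along which the readout stays correct. Whether such attractors can exceed $3/4$ is a natural question for the dynamical theory of Ref. [6].

## Appendix A: Proof of Lemma 1

Put

$$S=D(z-JD)^{-1},\qquad G(z)=N^{-1}\operatorname{tr}S,\qquad T(z)=N^{-1}\operatorname{tr}JS.$$

We first show that, for each sufficiently large real $z$,

$$\sup_D\big|(1-G)T-\alpha G^2\big|\to0\quad\text{in probability}. \tag{A1}$$

The supremum is over all diagonal matrices with $\|D\|\le\sup|f'|$.

*Fixed $D$.* We use the standard rank-one argument [18]. Let $\Xi_\mu$ be a column of $\Xi$, and define $S_\mu$ like $S$, with $J-\Xi_\mu\Xi_\mu^\top$ in place of $J$. For large $z$ these matrices have bounded norm when $\|\Xi\|^2\le B$. The resolvent identity $S=S_\mu+S_\mu\Xi_\mu\Xi_\mu^\top S$ gives

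$$(1-q_\mu)\,\Xi_\mu^\top S\,\Xi_\mu=q_\mu,\qquad q_\mu=\Xi_\mu^\top S_\mu\Xi_\mu .$$

The matrix $S_\mu$ is independent of $\Xi_\mu$, and $S-S_\mu$ has rank at most one. Hence $q_\mu-G$ is $O(N^{-1/2})$ in mean square on this event. Averaging over $\mu$ gives $(1-G)(T+\alpha G)-\alpha G\to0$, at a rate independent of $D$. This is the expression in Eq. (A1).

*All $D$ at once.* On the convex set $\|\Xi\|^2\le B$, the functions $G$ and $T$ of $\Xi$ have gradient $O(N^{-1/2})$ and Hessian $O(N^{-1})$ in the Frobenius norm. Adding $cN^{-1}\|\Xi\|_F^2$, which is constant on binary matrices, makes them convex. The supremum of their tangent planes extends them to convex $cN^{-1/2}$-Lipschitz functions on all matrices.

Talagrand's inequality [19] states that a convex $1$-Lipschitz function of independent signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$. The entries of $\Xi$ are $\pm N^{-1/2}$, so fixed deviations of the extensions have probability $e^{-cN^2}$.

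Both functions are Lipschitz in $\|D\|$-distance, and the matrices $D$ have a net of any fixed mesh with $e^{O(N)}$ elements. A union bound proves Eq. (A1).

*Continuation to $z>1$.* By a diagonal argument, there are events of probability tending to one on which $\|\Xi\|^2\le B$ and the convergence in Eq. (A1) holds at every large rational $z$. Suppose that Eq. (4) fails along a sequence of pairs $(J,D)$ from these events that satisfy Eq. (3).

By Eq. (3), $G$ and $T$ are analytic and locally bounded, uniformly in $N$, on a fixed connected complex neighborhood of $(1,\infty)$. Pass to a subsequence on which they converge. By the identity theorem, the limits satisfy

$$(1-G)\,T=\alpha G^2\qquad\text{on }(1,\infty).$$

This excludes $G=1$. As $G$ is real and vanishes at infinity, $G<1$, and therefore $T\ge0$ throughout.

Finally, $N^{-1}\operatorname{tr}(z-JD)^{-1}=(1+T)/z$, so for each $N$

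$$N^{-1}\log\det(z-JD)=\log z-\int_z^\infty\frac{T(t)}{t}\,dt .$$

Since $|T(t)|\le c/t$ for large $t$, dominated convergence applies. The limit is at most $\log z$. At $z=1+\kappa$ this contradicts the failure of Eq. (4). ∎

## Appendix B: Proof of Lemma 2

Let $D$ be the slope matrix at $a^*$ and let $A=(1+\kappa)I-JD$. Then $\|A^{-1}\|\le C/\kappa$. Let $g\in\mathbb R^N$ and $g'\in\mathbb R^p$ have independent entries with density $\varphi$, and set

$$v=\epsilon A^{-1}g,\qquad a=a^*+v,\qquad u=\Xi^\top f(a)+\delta g'.$$

The density of $(a,u)$ is $\det A\;\varphi_\epsilon(\epsilon g)\,\varphi_\delta(u-\Xi^\top f(a))$. With $w=f(a)-f(a^*)-Dv$, we have

$$a+\alpha f(a)-\Xi u=\epsilon g+d,\qquad d=[a^*-Jf(a^*)]-\kappa v-Jw-\delta\,\Xi g'.$$

Let $\beta$ be the fraction of singular values of $A$ below $\sqrt\kappa$. Then

$$\mathbb E|\kappa v|^2\le c\epsilon^2(\kappa+\beta),\qquad \mathbb E|w|^2\le c\max_i\mathbb E v_i^4\le c\,\epsilon^4/\kappa^4 .$$

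With probability at least $1/2$, each of $|g|,|g'|,|v|,|w|$ is at most three times its root mean square. On this event $|v|\le\tau^2$, the pair $(a,u)$ is admissible, and

$$|d|/\epsilon\le c\big(\sqrt{\kappa+\beta}+\epsilon/\kappa^2+\delta/\epsilon\big).$$

Because $\log\varphi$ is Lipschitz, $\varphi_\epsilon(\epsilon g+d)\ge e^{-cN|d|/\epsilon}\varphi_\epsilon(\epsilon g)$. The contribution $Z_*$ of the region $|a-a^*|\le\tau$ thus satisfies

$$N^{-1}\log Z_*\ge-N^{-1}\log\det A-c\sqrt{\kappa+\beta}-o(1).$$

If $\beta\le|\log\kappa|^{-1/2}$, Lemma 1 shows that the right side is at least $-o(1)$. Otherwise the singular values give $N^{-1}\log\det A\le c-\frac12|\log\kappa|^{1/2}$, and the right side is positive for small $\kappa$. ∎

## Appendix C: Proof of Lemma 3

The upper bound follows from the bound on $\|\Xi\|$.

For the lower bounds we use the universal form of Gordon's inequality due to Oymak and Tropp [20, Theorem II], specialized to random signs. Let $\mathcal T$ be a nonempty closed subset of $\{|x|=1\}$, independent of $X$. Let $\omega=\mathbb E\max_{x\in\mathcal T}\langle g,x\rangle$, with $g$ standard Gaussian. For any fixed $\zeta>0$ and $q$,

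$$\min_{x\in\mathcal T}|X^\top x|\ge\sqrt\alpha-\omega-\zeta \tag{C1}$$

with probability $1-O(N^{-q})$, uniformly in $\mathcal T$.

There are only polynomially many sets $\mathcal S$. We may therefore condition on the patterns in each $\mathcal S$ and take a union bound. The whole sphere has $\omega\le1$, which gives the first lower bound.

Now let $\alpha\ge3/4$ and suppose that $b<1/400$. Rescale to $|x|=1$. By Eq. (7), the vector $w=\Pi x-\alpha x=a-k$ lies within distance

$$d=(1+\sqrt\alpha)/20+o(1)$$

of $\mathcal K_{\theta+\tau}$. Let $\mathcal T$ be the set of all unit vectors with this property.

For $x\in\mathcal T$ we have $|w|\le\alpha$ and $\alpha x=\Pi x-w$. Outside at most $(\theta+\tau)N$ sites, the negative part of $w$ has norm at most $d$. Writing $g_\pm$ for the positive and negative parts of $g$, we obtain

$$\alpha\langle g,x\rangle\le|\Pi g|+\alpha|g_-|+d\,|g_+|+\alpha\max_{\#\mathcal I\le(\theta+\tau)N}|g1_{\mathcal I}|.$$

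Here $|\Pi g|\to0$ and $|g_\pm|\to1/\sqrt2$. The expected maximum is bounded in the limit by an absolute function of $\theta+\tau$ that vanishes at zero. Also

$$\sqrt\alpha-\frac1{\sqrt2}\Big(1+\frac{1+\sqrt\alpha}{20\alpha}\Big)>0.07\qquad(\alpha\ge3/4).$$

For $\theta$ below an absolute constant, Eq. (C1) thus gives $|X^\top x|\ge0.06$. This contradicts $|X^\top x|\le\sqrt b+o(1)\le0.05+o(1)$. ∎

## Appendix D: Proof of Lemma 4

Fix $\mathcal S$, the patterns in it, and $(a,u)$. These determine $x$, $k$, $\tilde u$, $b$ and $R$. We first average the integrand of Eq. (6) over $X$, using an exponential tilt followed by a Fourier bound of Esseen's type.

*Tilting.* Put $h=k_\perp/|\tilde u|^2+x/|x|^2$, so that $|h|\le c$. On the admissible event, Eq. (7) gives

$$h^\top X\tilde u=N\big(b+R^2/b+O(\tau)\big).$$

The inequality $\cosh t\le e^{t^2/2}$ gives

$$\mathbb E\,e^{h^\top X\tilde u}\le e^{N|h|^2|\tilde u|^2/2}=e^{N(b+R^2/b)/2}.$$

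Changing to the law tilted by $e^{h^\top X\tilde u}$ therefore produces a factor at most

$$\exp\!\big[-\tfrac N2(b+R^2/b)+No(1)\big].$$

We then drop the indicators that depend on $X$.

Under the tilted law, the signs $\sqrt NX_{i\mu}$ are independent with means $\tanh\vartheta_{i\mu}$, where $\vartheta_{i\mu}=h_i\tilde u_\mu/\sqrt N$. As $|\tilde u_\mu|\le\eta\sqrt N$, we have $|\vartheta_{i\mu}|\le\sqrt\eta$ outside at most $c\eta N$ exceptional rows.

*Fourier bound.* Let $\tilde p$ be the number of columns of $X$. By Fourier inversion, the tilted mean of the kernels that involve $X$ is at most

$$(2\pi)^{-N-\tilde p}\int\prod_{i,\mu}\big(1-\operatorname{sech}^2\vartheta_{i\mu}\,\sin^2t_{i\mu}\big)^{1/2}\,d\hat k\,d\hat u,\qquad t_{i\mu}=\frac{\hat k_i\tilde u_\mu+x_i\hat u_\mu}{\sqrt N}.$$

The integral is over $|\hat k_i|\le1/\epsilon$ and $|\hat u_\mu|\le1/\delta$. Since $x$ is bounded, on this box

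$$|t_{i\mu}|\le\frac\eta\epsilon+\frac{c}{\delta\sqrt N},\qquad \sum_\mu t_{i\mu}^2\le\frac c{\delta^2}\quad\text{for every }i.$$

The exceptional rows thus contribute only $No(1)$ to $\sum t_{i\mu}^2$. The product is at most $\exp[-\frac12\sum t_{i\mu}^2+No(1)]$.

Let $\hat k_\perp$ and $\hat u_\perp$ be the components orthogonal to $x$ and $\tilde u$, respectively. Then

$$\sum_{i,\mu} t_{i\mu}^2\ge N|\hat k_\perp|^2|\tilde u|^2+N|\hat u_\perp|^2|x|^2.$$

We integrate these components over the whole space. The two remaining coordinates range over intervals of length $O(\sqrt N/\delta)$. Together with the tilt, the average over $X$ is at most

$$(2\pi b|x|^2)^{-N/2}\,(2\pi|x|^2)^{-p/2}\exp\!\big[-\tfrac N2(b+R^2/b)+No(1)\big]. \tag{D1}$$

*Volumes.* The kernels of the condensed coordinates of $u$ integrate to at most one. Divide the compact range of $(|x|,b,R,m,\sigma)$ into cells of side $\tau$. In each cell, $\tilde u$ lies in a ball of volume $(2\pi e\,b|x|^2/\alpha)^{p/2}e^{No(1)}$.

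For the volume of the inputs, translate $a$ by $\tau\mathbf 1$ and rescale by $|x|$. The resulting vectors lie in at most $e^{N(H(\theta)+o(1))}$ orthants. Up to $o(1)$ changes in the parameters, three bounds apply.

1. They lie in a cylinder of radius $\sigma$ around a bounded part of the finite-dimensional range of $\Pi$. Its volume is $(2\pi e\sigma^2)^{N/2}e^{No(1)}$.
2. They lie in a ball of squared radius $m^2+\sigma^2$. Each orthant contains a fraction $2^{-N}$ of it.
3. Since $\Pi\mathbf 1=\mathbf 1$, they satisfy $N^{-1}\sum_i|a_i|\le m'$, where $m'=m+2\sqrt{\theta(m^2+\sigma^2)}$. In each orthant this set has volume at most $(em')^N$.

The volume of the inputs in a cell is therefore at most $[2\pi e|x|^2(V_\theta+o(1))]^{N/2}$.

Multiplying the two volumes by Eq. (D1) cancels $|x|$ and gives the exponent $\Theta_\theta/2$. The numbers of cells and of sets $\mathcal S$ are at most polynomial in $N$. The lemma follows from Eq. (8) and the continuity of $e^{\Theta_\theta}$. ∎

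*Jumps and corners.* Both theorems remain true when $f$ has finitely many pieces, each of which extends to a transfer function. Label each neuron by its piece, and keep these labels fixed in Appendix B. Sum Eq. (6) over all labelings in which all but $\tau N$ inputs lie within $\tau'$ of their labeled piece, where $\epsilon\ll\tau'\ll\tau$.

If at most $\tau N$ inputs lie within $\tau'$ of a break point, there are only $e^{No(1)}$ such labelings. The remaining bounded input vectors have volume at most $c^N(\tau')^{\tau N}$. Their total weight after integration over $u$ is at most $c^N$ per unit volume by Eq. (D1), so they are negligible for small $\tau'$. This covers sign neurons and all staircase functions.

## Appendix E: Proof of Lemma 5

Here $V_0=\min\{\sigma^2,\ (m^2+\sigma^2)/4,\ em^2/2\pi\}$. Put $\ell=\alpha-b$. We distinguish four ranges.

**Case $\ell\le0$.** We have $V_0\le m\sigma/\sqrt3$. To see this, use the first term of $V_0$ if $m/\sigma\ge\sqrt3$, the third if $m/\sigma\le1/\sqrt3$, and the second in between.

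Let $\chi_1$ and $\chi_2$ be the angles that $x+y$ and $y$ make with the range of $\Pi$. Their difference is at most the angle between the lines through these two vectors, which span a parallelogram of area $R$. Since $2\cos\chi_1\sin\chi_2\le1+\sin(\chi_2-\chi_1)$,

$$2m\sigma\le|y|\,|x+y|+R\le\ell^2+R^2-\ell+\tfrac12+R\le\ell^2+2R^2+b.$$

The last step uses $\alpha\ge3/4$ and $R\le R^2+1/4$.

In this range $I(b)=\int_\alpha^b(1-\alpha/t)\,dt\ge\ell^2/2b$. With $w=(R^2+\ell^2/2)/b$,

$$\Theta_0\le\log\frac{w+1/2}{\sqrt3}+1-w\le\frac{1-\log3}{2}<-0.04 .$$

In the other cases we use

$$I=\int_0^\ell\log(1+t/b)\,dt,\qquad \partial_bI\big|_\ell\ge-\frac{\ell^2}{2b^2}. \tag{E1}$$

**Case $0\le\ell\le1/2$.** Write $\Pi x+y=(\Pi-\frac12)x+(y+\frac12x)$. The first term has norm $1/2$, so

$$m^2+\sigma^2\le2\big(\ell^2-\ell+\tfrac12+R^2\big).$$

The second term of $V_0$ and $\psi(w)\le w$ give

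$$\Theta_0\le-\log2+F,\qquad F=\frac{\ell^2-\ell+1/2}{b}-I .$$

By Eq. (E1), $F$ decreases in $b$ at fixed $\ell$. It suffices to take $\alpha=3/4$, where

$$F=\frac14+\frac5{16b}+\frac34\log\frac{4b}{3},\qquad \frac14\le b\le\frac34 .$$

This is convex in $\log b$, with endpoint values $\frac32-\frac34\log3<0.677$ and $\frac23$. Hence $\Theta_0<-0.016$.

In the last two cases, $m^2\le(1-\ell)^2+R^2$ and the third term of $V_0$ give

$$\Theta_0\le-\log\frac{2\pi}{e}+F',\qquad F'=\psi\Big(\frac{(1-\ell)^2}{b}\Big)-I .$$

Since $\log(2\pi/e)>0.837$, it suffices to show that $F'\le0.71$.

**Case $1/2\le\ell\le1$.** At fixed $b$, $F'$ decreases in $\ell$, so we may take $\ell=\max\{1/2,\,3/4-b\}$. For $b\ge1/4$, the previous case gives $F'\le F<0.677$. For $1/400\le b\le1/4$,

$$F'=\frac74+\frac34\log\frac43+2\log\Big(b+\frac14\Big)-\frac14\log b-b .$$

This is convex in $\log b$ on that interval. Its values at $1/400$ and $1/4$ are below $0.709$ and $0.677$, respectively.

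**Case $\ell\ge1$.** Put $w=(\ell-1)^2/b$ and $v=1+(\ell-1)/b\ge1$. Split the integral in Eq. (E1) at $\ell-1$, and use $\log(1+t/b)\ge t/(bv)$ on the first part. This gives

$$I\ge\frac{w}{2v}+\log v\ge\psi(w/2).$$

Therefore $F'\le\psi(w)-\psi(w/2)\le\log2<0.71$. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] M. Morita, Neural Netw. **6**, 115 (1993).

[4] S. Yoshizawa, M. Morita, and S. Amari, Neural Netw. **6**, 167 (1993).

[5] N. Brunel and R. Zecchina, *Response functions improving performance in analog attractor neural networks*, arXiv:cond-mat/9402096.

[6] Y. Kabashima and K. Mimura, *Dynamical mean field approach to associative memory model with non-monotonic transfer functions*, arXiv:2510.19146. For an extension to correlated patterns, see A. Callegaris and Y. Kabashima, arXiv:2610.40060.

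[7] M. Shiino and T. Fukai, Phys. Rev. E **48**, 867 (1993).

[8] E. Gardner, J. Phys. A **21**, 257 (1988).

[9] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988).

[10] F. Tanaka and S. F. Edwards, J. Phys. F **10**, 2769 (1980); A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).

[11] E. Gardner, J. Phys. A **19**, L1047 (1986).

[12] D. Loukianova, Probab. Theory Relat. Fields **107**, 161 (1997).

[13] F. R. Waugh, C. M. Marcus, and R. M. Westervelt, Phys. Rev. Lett. **64**, 1986 (1990).

[14] I. Meilijson and E. Ruppin, Network **5**, 277 (1994).

[15] J. Rocchi, D. Saad, and D. Tantari, *High storage capacity in the Hopfield model with auto-interactions: stability analysis*, arXiv:1704.07741.

[16] I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[17] A. Fachechi, E. Agliari, and A. Barra, arXiv:1810.12217; M. Stojnic, arXiv:2612.07754.

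[18] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995).

[19] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995). For its use on traces of random matrices, see A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[20] S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference **7**, 337 (2018).
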